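# NP-HARDNESS AND SPURIOUS EXTREMALS IN BOX-CONSTRAINED OPTIMIZATION OF THREE-DIMENSIONAL STEADY FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider velocity tracking for the three-dimensional stationary Navier-Stokes system with no-slip walls and a box-constrained distributed force. At any fixed viscosity, the desired velocity alone can encode an arbitrary Ising energy on a square grid. Hence computing the optimal value to inverse-polynomial accuracy is NP-hard. Without control cost this holds in every $C^2$-domain, for targets arbitrarily small in $L^q$, $q<3$. With a fixed quadratic control cost it holds in a ball, for large targets. Moreover, without control cost and at small Reynolds number, a Baire-generic target in $L^q$, $2\le q<3$, has infinitely many non-optimal local minimizers, all satisfying the maximum principle. For $q>3$, small data are known to give a convex problem.

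**Keywords:** Navier-Stokes equations, optimal control, maximum principle, sufficiency, local minimizers, computational complexity.

## Introduction

This paper concerns global optimality in the control of steady incompressible flows. Necessary conditions for such problems are classical [9], and second-order conditions guarantee local optimality [14]; for problems without control cost see [5, 6]. Much less is known about global optimality. Málek and Roubíček [11] proved that, in dimension $n$, the tracking functional is convex, and so the maximum principle is sufficient, if the force is small and the target is small in $L^q$ with $q>n$. A related criterion for semilinear equations is in [1]. In the opposite direction, Pighin [12] found semilinear problems with two global minimizers. Christof and Hafemeyer [4] obtained non-uniqueness for general non-affine, weakly continuous systems when both the desired state and the desired control may be chosen.

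We ask whether some verifiable condition can characterize optimal flows outside the regime of [11]. We work in three dimensions with box constraints. The domain, viscosity, constraints and control cost are fixed, and only the target varies. We prove the following.

1. At every viscosity, approximating the optimal value to inverse-polynomial accuracy is NP-hard (Proposition 3). Without control cost, this holds in any $C^2$-domain for targets as small as we please in $L^q$, $q<3$, in particular in the energy norm. With a fixed quadratic control cost, it holds in a ball for large targets.
2. For both kinds of cost, in any $C^2$-domain, there are smooth targets with exponentially many local minimizers, and smooth targets with arbitrarily many global ones (Proposition 4).
3. Without control cost and at small Reynolds number, failure of sufficiency is typical. For a residual set of targets in $L^q$, $2\le q<3$, infinitely many non-optimal controls satisfy the maximum principle (Proposition 5).

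So the exponent $3$, which enters [11] through a Sobolev imbedding, separates convexity from NP-hardness. Many finite-dimensional control problems are known to be hard [3], but there the system is part of the input. To our knowledge, no such result was known for a fixed flow problem.

Our starting point is the increment formula of [11], read backwards: we prescribe the multiplier and define the target from it. A rapidly oscillating part of the multiplier makes the control chatter with zero mean, except in tiny balls placed on a grid. Each ball then emits a Stokeslet of adjustable strength. Another part of the multiplier extracts products of neighbouring strengths from the convective term. The resulting Ising problem is hard by an observation of Barahona [2].

Section 1 fixes the problem, and Section 2 constructs the multiplier. In Section 3 we compute the resulting cost, first for explicit targets and then near an arbitrary target. Section 4 treats complexity, and Section 5 the maximum principle.

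The results have some limits. The proofs use the box constraints and the dimension three. They do not exclude efficient approximation to a fixed accuracy, and they leave the exponent $q=3$ undecided.

## 1. THE TRACKING PROBLEM

Let $\Omega\subset\mathbb R^3$ be a bounded $C^2$-domain containing the origin, and let $\mu>0$, $b>0$, $\gamma\ge0$. For a target $u_{\rm d}\in L^2(\Omega;\mathbb R^3)$ we study

$$(\mathcal P)\qquad\begin{cases}\text{Minimize}& J(z,u):=\frac12\|u-u_{\rm d}\|^2+\frac\gamma2\|z\|^2\\ \text{subject to}&(u\cdot\nabla)u-\mu\Delta u+\nabla p=z,\quad \operatorname{div}u=0\quad\text{on }\Omega,\\ &z(x)\in[-b,b]^3\quad\text{for a.a. }x\in\Omega,\qquad u\in W^{1,2}_0(\Omega;\mathbb R^3).\end{cases}$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and scalar product of $L^2$ over the domain of definition. We write $B_R$ for the ball of radius $R$ about the origin and $1_E$ for a characteristic function. We put

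$$\|g\|_{-1}:=\sup\{(g,\varphi);\ \varphi\in C_c^\infty(\mathbb R^3;\mathbb R^3),\ \|\nabla\varphi\|\le1\}\le C\|g\|_{L^{6/5}}.$$

A pair $(z,u)$ satisfying the constraints, with the equation understood weakly, is *admissible*. We do not assume that the state is unique. The following facts are standard [7]. Every control has a state, and every admissible pair satisfies

$$\mu\|\nabla u\|^2=(z,u),\qquad \|u\|_{W^{2,4}(\Omega)}+\|u\|_{C^1(\bar\Omega)}\le C. \tag{1.1}$$

The admissible pairs form a compact set for weak $L^2$-convergence of $z$ and strong convergence of $u$. By a *local minimizer* we mean an admissible pair that minimizes $J$ among all admissible pairs whose controls lie in some weak neighbourhood of its control. This is stronger than local minimality in norm.

We say that the Reynolds number is small if

$$k_0k_1\sqrt{3|\Omega|}\;b<\mu^2, \tag{1.2}$$

where $\|v\|\le k_0\|\nabla v\|$ and $\|v\|_{L^4}^2\le k_1\|\nabla v\|^2$ on $W^{1,2}_0$. This is condition (3.5) of [11], and we assume it only where stated. Put

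$$L_u^*w:=-\mu\Delta w-(u\cdot\nabla)w+(\nabla u)^\top w .$$

Under (1.2) the state $u=u(z)$ is unique, and so is the solenoidal $w\in W_0^{1,2}$ solving $L_u^*w+\nabla\pi=u_{\rm d}-u$. Every local minimizer then satisfies the maximum principle

$$w(x)\cdot z(x)-\tfrac\gamma2|z(x)|^2=\max_{\zeta\in[-b,b]^3}\big(w(x)\cdot\zeta-\tfrac\gamma2|\zeta|^2\big)\quad\text{for a.a. }x. \tag{1.3}$$

Indeed, the proof in [11, Proposition 3 and Corollary 1] uses only variations along segments.

For solenoidal $v$ and for $w$ vanishing on the boundary, let

$$Q(w;v):=\int w\cdot(v\cdot\nabla)v\,{\rm d}x=-\int v\cdot(v\cdot\nabla)w\,{\rm d}x.$$

This quadratic form in $v$ is bounded on $L^2$ by $\|\nabla w\|_{L^\infty}$. The increment formula [11, Lemma 3] requires no smallness and takes the following form.

**Lemma 1.** *Let $(\bar z,\bar u)$ and $(z,u)$ be admissible and $v:=u-\bar u$. Let $w\in W^{2,2}\cap W_0^{1,2}$ be solenoidal, and let $u_{\rm d}-\bar u-L^*_{\bar u}w$ be a gradient. Then*

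$$\tfrac12\|u-u_{\rm d}\|^2-\tfrac12\|\bar u-u_{\rm d}\|^2=\tfrac12\|v\|^2-(w,z-\bar z)+Q(w;v). \tag{1.4}$$

*Proof.* The left-hand side equals $\frac12\|v\|^2-(L^*_{\bar u}w,v)$. Testing the difference of the two state equations by $w$ gives $(L^*_{\bar u}w,v)=(w,z-\bar z)-Q(w;v)$. ∎

For $N\ge2$ let $\Lambda:=\{1,\dots,N\}^2\times\{0\}$. An *Ising energy* is a function

$$H(s)=h_0+\sum_{a\in\Lambda}h_as_a+\sum_{\{a,a'\}:\,|a-a'|=1}g_{aa'}s_as_{a'},\qquad s\in[-1,1]^\Lambda, \tag{1.5}$$

with $|h_a|,|g_{aa'}|\le2$. We denote the last sum by $H_2$. Since $H$ is affine in each variable, it attains its minimum at a vertex of the cube.

Given disjoint balls $\mathcal B_a\subset\Omega$, $a\in\Lambda$, let $s_a(z)$ be the mean value of $z_3/b$ over $\mathcal B_a$. We say that a target *realizes $H$ with accuracy $\eta\in(0,1)$* if there are such balls and numbers $\alpha\in\mathbb R$, $\beta>0$ with

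$$\Big|\min\{J(z,u);\ (z,u)\text{ admissible},\ s(z)=s\}-\alpha-\beta H(s)\Big|\le\eta\beta\qquad\forall s\in[-1,1]^\Lambda. \tag{1.6}$$

As $h_0$ can be absorbed into $\alpha$, we take $h_0=0$ in Sections 2 and 3. We distinguish two cases:

- **(A)** $\gamma=0$, numbers $q\in[1,3)$ and $\varepsilon>0$ are given, and we require $\|u_{\rm d}\|_{L^q}\le\varepsilon$;
- **(B)** $\gamma\ge0$ is arbitrary, and the target need not be small.

Unless stated otherwise, constants $C$ depend only on $\Omega,\mu,b,\gamma,q,\varepsilon$. We put $M:=\lceil N/\eta\rceil$. Since $M\ge2$, any constant factor can be absorbed into a higher power of $M$.

**Remark 1.** The case $\gamma=0$ belongs to the setting of [11]: take the control cost $\max(|\zeta|^2,3b^2)$, which is constant on the box. So for small $b$ and small $\|u_{\rm d}\|_{L^q}$ with $q>3$, the problem is convex and (1.3) is sufficient [11, Lemma 4 and Proposition 4].

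## 2. CONSTRUCTION OF THE MULTIPLIER

Let $G(x):=e_3/|x|+x_3x/|x|^3$ be the Stokes flow driven by the force $8\pi e_3\delta_0$. Put

$$U_s:=\sum_{a\in\Lambda}s_aG(\cdot-a),\qquad \rho:=2^{-10},\qquad\Sigma:=\{x\in B_{2N};\ \operatorname{dist}(x,\Lambda)>\rho/2\}.$$

Stokeslets decay slowly, so all pairs of them interact through the convective term. The next lemma isolates the neighbouring pairs at only polynomial cost.

**Lemma 2.** *There is a solenoidal $S\in C_c^\infty(\Sigma;\mathbb R^3)$, depending linearly on $(g_{aa'})$, such that $\|S\|_{C^3}\le M^C$ and*

$$|Q(S;U_s)-H_2(s)|\le\eta/8\qquad\forall s\in[-1,1]^\Lambda. \tag{2.1}$$

*Proof.* Put $\phi:=\sum s_a|x-a|^{-1}$, $\psi:=\sum s_a|x-a|^{-3}$ and $\{\phi,\psi\}:=\partial_1\phi\,\partial_2\psi-\partial_2\phi\,\partial_1\psi$. Away from $\Lambda$,

$$U_s=\phi e_3-x_3\nabla\phi,\qquad (U_s)_3=\phi+x_3^2\psi,\qquad\operatorname{curl}U_s=2(\partial_2\phi,-\partial_1\phi,0).$$

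Consequently

$$\big[\operatorname{curl}((U_s\cdot\nabla)U_s)\big]_3=-\operatorname{curl}U_s\cdot\nabla(U_s)_3=2x_3^2\{\phi,\psi\}. \tag{2.2}$$

We recover $H_2(s)$ from the values of $\{\phi,\psi\}$ on the plane $x_3=0$, which we identify with $\mathbb C$.

Translate a given pair of neighbours to $0$ and $\tau\in\{1,i\}$. With $y=te^{i\vartheta}$, write $\phi=s_0t^{-1}+\tilde\phi$ and $\psi=s_0t^{-3}+\tilde\psi$. Then

$$t^5\{\phi,\psi\}=3s_0\partial_\vartheta\tilde\phi-s_0t^2\partial_\vartheta\tilde\psi+t^5\{\tilde\phi,\tilde\psi\}. \tag{2.3}$$

We have

$$\tilde\phi=\sum_{a\ne0}s_a|a|^{-1}(1-y/a)^{-1/2}(1-\bar y/\bar a)^{-1/2},$$

and similarly for $\tilde\psi$. As functions of independent variables $(y,\bar y)$, both are holomorphic on the unit bidisc and bounded by $CN^2$ on the bidisc of radius $3/4$. By Cauchy's estimates, each of $\partial_\vartheta\tilde\phi$, $\partial_\vartheta\tilde\psi$, $\{\tilde\phi,\tilde\psi\}$ has an expansion $\sum d_{jk}y^j\bar y^k$ with $|d_{jk}|\le CN^42^{j+k}$. The $n$-th Fourier coefficient of such a series on $|y|=t$ is $t^n\sum_kd_{n+k,k}t^{2k}$. So for $n\ge1$ and $0<t<1/2$, (2.3) gives

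$$E_n(t):=\frac{t^{5-n}}{2\pi}\int_0^{2\pi}\{\phi,\psi\}(te^{i\vartheta})e^{-in\vartheta}{\rm d}\vartheta=\sum_{k\ge0}e_{nk}t^k,\qquad|e_{nk}|\le CN^42^{n+k},$$

with leading coefficient

$$e_{n0}=3i\,nc_n\,s_0\sum_{a\ne0}s_a|a|^{-1}a^{-n},\qquad c_n:=4^{-n}\binom{2n}n\ge\frac1{2n}. \tag{2.4}$$

We obtain $e_{n0}$ by polynomial extrapolation to $t=0$. For an integer $m\ge1$ and $j=0,\dots,m$, let

$$t_j:=\rho(1+j/m),\qquad\lambda_j:=\prod_{k\ne j}\frac{m+k}{k-j}.$$

Then $\sum_j\lambda_jP(t_j)=P(0)$ for every polynomial $P$ of degree at most $m$, and $\sum_j|\lambda_j|\le(4m)^m/m!\le(4e)^m$. For $m\le n\le m+3$ it follows that

$$\Big|\sum_j\lambda_jE_n(t_j)-e_{n0}\Big|\le CN^42^m(4e)^m(4\rho)^m\le CN^48^{-m}. \tag{2.5}$$

The sum $\frac14\sum_{n=m}^{m+3}(\tau/a)^n$ equals $1$ for $a=\tau$ and vanishes for the other three neighbours of $0$. For all remaining sites its modulus is at most $2^{-m/2}$. By (2.4) and (2.5),

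$$\Big|\operatorname{Re}\sum_{n=m}^{m+3}\frac{\tau^n}{12i\,nc_n}\sum_j\lambda_jE_n(t_j)-s_0s_\tau\Big|\le CN^42^{-m/2}.$$

The first term is the integral of $\{\phi,\psi\}$ against a real measure on the circles $|y|=t_j$. This measure is independent of $s$ and has total variation at most $C^m$.

Sum over all pairs of neighbours with weights $g_{aa'}$, and take $m=\lceil C\log M\rceil$ with $C$ large. We get a measure $\nu$ of total variation at most $M^C$, carried by circles of radii in $[\rho,2\rho]$ about the sites, such that

$$\Big|\int\{\phi,\psi\}\,{\rm d}\nu-H_2(s)\Big|\le\eta/16.$$

Finally, let $\nu_\lambda$ be its mollification in $\mathbb R^3$ with radius $\lambda<\rho/2$, and put $S:=\frac14\operatorname{curl}(\partial_3^2\nu_\lambda\,e_3)$. By (2.2),

$$Q(S;U_s)=\int\nu_\lambda\,\tfrac12\partial_3^2\big(x_3^2\{\phi,\psi\}\big){\rm d}x.$$

The factor multiplying $\nu_\lambda$ equals $\{\phi,\psi\}$ on the plane, and its gradient is at most $CN^4$ on $\Sigma$. Taking for $1/\lambda$ a sufficiently high power of $M$ gives (2.1). ∎

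We now place the grid in $\Omega$ at a small scale $\ell$ about a point $x_0$. Let $(\bar z,\bar u)$ and $(z,u)$ be admissible and $v=u-\bar u$. On $\Omega_\ell:=(\Omega-x_0)/\ell$ put

$$F(x):=\frac{z(x_0+\ell x)}b,\qquad\bar F(x):=\frac{\bar z(x_0+\ell x)}b,\qquad V(x):=\frac{\mu}{b\ell^2}v(x_0+\ell x),\qquad\kappa:=\frac{b\ell^3}{\mu^2}.$$

Let $T:=-\frac\ell\mu(V\otimes u+\bar u\otimes V)$, with $u$ and $\bar u$ evaluated at $x_0+\ell x$. For $\ell\le1$, (1.1) gives

$$-\Delta V+\nabla P=F-\bar F+\operatorname{div}T,\qquad|T|\le C\ell|V|,\qquad|\operatorname{div}T|\le C\ell(|V|+|\nabla V|). \tag{2.6}$$

If $w(x_0+\ell x)=K\ell\,W(x)$ for some $K>0$, then

$$\|v\|^2=\frac\beta K\|V\|^2,\qquad(w,z)=\frac\beta\kappa(W,F),\qquad Q(w;v)=\beta Q(W;V),\qquad\beta:=\frac{Kb^2\ell^7}{\mu^2}. \tag{2.7}$$

For a radius $r$ to be chosen, let $D_a:=a+B_r$ and $\mathcal B_a:=x_0+\ell D_a$. Thus $s_a=s_a(z)$ is the mean of $F_3$ over $D_a$. Put $F^{\rm act}:=\sum_a1_{D_a}F_3e_3$. For a radius $R$ and an open set $\mathcal O$ we will assume

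$$\ell\le R^{-2},\qquad B_{2R}\subset\Omega_\ell,\qquad\bar F=0\text{ on }B_R,\qquad B_R\subset\mathcal O\subset\Omega_\ell, \tag{2.8}$$

and we abbreviate

$$X:=\|V\|^2_{L^2(B_R)},\qquad Y:=\|1_{\mathcal O}F-F^{\rm act}\|_{-1}^2 .$$

**Lemma 3.** *There are numbers $r\le1/N$ and $A$, independent of $H$, with $4N+1/r\le A\le M^C$, and solenoidal fields $W^{(1)},W^{(2)}\in C_c^\infty(B_{2N};\mathbb R^3)$ with the following properties. The fields depend linearly on $H$, their $C^3$-norms are at most $A$, and $W^{(2)}=0$ on each $D_a$. Whenever $R\ge A$ and (2.8) holds,*

$$\|V\|^2_{L^2(B_{2N})}\le A(1+Y+R^{-3}X), \tag{2.9}$$

$$\big|Q(W^{(2)}+\kappa W^{(1)};V)-(W^{(1)},F)-H(s)\big|\le\frac\eta2+A(R^{-2}+Y+R^{-3}X). \tag{2.10}$$

*Proof.* Let $r\le\min(1/N,\rho/4)$ and $\theta:=|B_r|/(8\pi)$. Let $V^1:=\frac1{8\pi}G*F_3^{\rm act}$ be the Stokes flow in $\mathbb R^3$ driven by $F^{\rm act}$. On $\Sigma$ we have $|U_s|\le CN^2$ and $|\theta^{-1}V^1-U_s|\le CN^2r$. Put $W^{(2)}:=\theta^{-2}S$. If $1/r$ is a sufficiently high power of $M$, Lemma 2 gives

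$$|Q(W^{(2)};V^1)-H_2(s)|\le\eta/4. \tag{2.11}$$

With a fixed $\xi\in C_c^\infty(B_2)$ equal to $1$ on $B_1$, put

$$W^{(1)}:=-\sum_a\frac{h_a}{|B_r|}\operatorname{curl}\Big(\xi\Big(\frac{x-a}r\Big)(x_1-a_1)e_2\Big).$$

This field equals $-h_ae_3/|B_r|$ on $D_a$. Hence

$$\Big|(W^{(1)},F)+\sum_ah_as_a\Big|\le\|\nabla W^{(1)}\|\sqrt Y\le\eta/8+M^CY. \tag{2.12}$$

In $B_R$ write $V=V^1+V^2+V^3$, where $V^2\in W_0^{1,2}(B_R)$ solves the Stokes system with force $F-F^{\rm act}+\operatorname{div}T$. Then

$$\|V^1\|^2_{L^2(B_R)}\le CN^4R,\qquad\|V^2\|_{L^6}^2\le C\|\nabla V^2\|^2\le C(Y+R^{-4}X).$$

The remainder $V^3$ solves the homogeneous Stokes system, so it is biharmonic. Therefore $\sup_{B_{R/2}}|V^3|^2\le CR^{-3}\|V^3\|^2_{L^2(B_R)}$. Together these estimates give

$$\|V-V^1\|^2_{L^2(B_{2N})}\le CN^7(R^{-2}+Y+R^{-3}X). \tag{2.13}$$

Since $\|V^1\|^2_{L^2(B_{2N})}\le CN^5$, this proves (2.9). By Young's inequality,

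$$|Q(W^{(2)};V)-Q(W^{(2)};V^1)|\le\eta/8+M^C\|V-V^1\|^2_{L^2(B_{2N})}.$$

Also $\kappa|Q(W^{(1)};V)|\le M^CR^{-6}X$. With (2.11)–(2.13) this yields (2.10), if $A$ is a sufficiently high power of $M$. ∎

Note that $r\le1/N$ implies $\|F^{\rm act}\|_{-1}\le C(N^2r^3)^{5/6}\le C$.

The last component of the multiplier makes it expensive for $Y$ to be large.

**Lemma 4.** *Let $R\ge A$ and let (2.8) hold. Let either $\mathcal O=B_R$ and $L:=R$, or $\mathcal O=\Omega_\ell$ and $L:=\lceil\operatorname{diam}\Omega_\ell\rceil$. There is a solenoidal $W^{\rm osc}\in C_c^\infty(\mathcal O;\mathbb R^3)$, depending only on $\mathcal O,N,r$, such that $\|W^{\rm osc}\|_{C^3}\le L^C$, $W_3^{\rm osc}=0$ on each $D_a$, and*

$$|Q(W^{\rm osc};V)|\le CL^{-20}\|V\|^2_{W^{2,2}(\mathcal O)}. \tag{2.14}$$

*Moreover, for any measurable field $Z$ with $|Z-W^{\rm osc}|\le L^{10}$ on $\mathcal O$,*

$$Y\le CL^{-5}\big(1+\Pi(F)\big),\qquad\text{where}\quad\Pi(F):=\sum_{i=1}^3\int_{\mathcal O}\big(|Z_i|-Z_iF_i\big){\rm d}x\ge0. \tag{2.15}$$

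*Proof.* Let $\delta:=L^{-10}$ and $\omega:=L^{40}$. Take smooth cut-off functions $\chi$ and $\chi_0$ with values in $[0,1]$, compactly supported in $\mathcal O$ and in $\mathcal O\setminus\bigcup\bar D_a$, respectively. We require each to equal $1$ at distance more than $\delta$ from the boundary of its set, and to have $k$-th derivatives of size $O(\delta^{-k})$. The transition layers have volume at most $C\delta L^2$. Put

$$W^{\rm osc}:=L^{-20}\operatorname{curl}\big(0,\ \chi_0\sin\omega x_1,\ \chi(\sin\omega x_2-\sin\omega x_1)\big).$$

Moving the curl onto $(V\cdot\nabla)V$ proves (2.14). In $\mathcal O$, outside the layers,

$$W^{\rm osc}=L^{20}(\cos\omega x_2,\ \cos\omega x_1,\ \chi_0\cos\omega x_1).$$

Let $\varsigma_j:=\operatorname{sgn}\cos\omega x_j$ and $F^{\rm osc}:=(\chi\varsigma_2,\chi\varsigma_1,\chi_0\varsigma_1)$. The function $\varsigma_j$ has a primitive of size $O(1/\omega)$. So integration by parts and Sobolev's inequality give

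$$\|F^{\rm osc}\|_{-1}\le C\omega^{-1}\delta^{-1}L^{5/2}\le CL^{-5}.$$

It remains to estimate $d:=1_{\mathcal O}F-F^{\rm act}-F^{\rm osc}$. We have $|d_i|\le2$, and $d_3=0$ on each $D_a$. Discard from $\mathcal O$ the layers and the sets where $|\cos\omega x_j|<2\delta$, $j=1,2$. Their total volume is at most $C\delta L^3$. On the rest, apart from the third component on the $D_a$, we have $|Z_i|\ge L^{10}$ and $\operatorname{sgn}Z_i=F_i^{\rm osc}$. There $|d_i|\le L^{-10}(|Z_i|-Z_iF_i)$. Thus

$$\|d\|_{L^1}\le CL^{-7}+L^{-10}\Pi(F).$$

Since $\|d\|_{-1}^2\le C\|d\|_{L^1}^{5/3}\le CL^2\|d\|_{L^1}$, (2.15) follows. ∎

From now on,

$$W:=W^{\rm osc}+W^{(2)}+\kappa W^{(1)}.$$

**Corollary 1.** *In the case $\mathcal O=B_R$ of Lemma 4,*

$$\big|Q(W;V)-(W^{(1)},F)-H(s)\big|\le\frac\eta2+CA\big(R^{-2}+R^{-3}\|V\|^2+R^{-5}\Pi(F)\big). \tag{2.16}$$

*Proof.* Apply the interior Stokes estimates to (2.6), first in $W^{1,2}$ and then in $W^{2,2}$. As in the proof of Lemma 3, splitting off a biharmonic part shows that no pressure term is needed. For $x\in B_R$ we get

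$$\|V\|_{W^{2,2}(x+B_1)}\le C(\|V\|_{L^2(x+B_2)}+1).$$

Summing over a cover with bounded overlap gives $\|V\|^2_{W^{2,2}(B_R)}\le C(\|V\|^2+R^3)$. Now combine (2.10), (2.14) and (2.15). ∎

**Remark 2.** Suppose that $Z_3=0$ on each $D_a$, and let $s\in[-1,1]^\Lambda$. Define $F^s$ on $\mathcal O$ by $F_i^s:=\operatorname{sgn}Z_i$, except that $F^s_3:=s_a$ on $D_a$. Then $\Pi(F^s)=0$, and so $\|1_{\mathcal O}F^s\|_{-1}\le C$ by (2.15).

## 3. REALIZATION OF ISING ENERGIES

**Proposition 1.** *In each of the cases* (A) *and* (B), *every Ising energy $H$ is realized with any accuracy $\eta\in(0,1)$ by a solenoidal target $u_{\rm d}\in C_c^\infty(\Omega;\mathbb R^3)$ with*

$$\|u_{\rm d}\|_{C^1}+\beta+\beta^{-1}\le M^C. \tag{3.1}$$

*For fixed $N$ and $\eta$, the target depends affinely on $H$, while $\beta$ and the balls $\mathcal B_a$ do not depend on $H$.*

*Proof.* Take $x_0=0$, $(\bar z,\bar u)=(0,0)$ and $Z:=W^{\rm osc}+W^{(2)}$. Define

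$$w(\ell x):=K\ell W(x),\qquad u_{\rm d}:=-\mu\Delta w,\qquad\alpha:=\frac12\|u_{\rm d}\|^2-\frac\beta\kappa\sum_i\|Z_i\|_{L^1}. \tag{3.2}$$

By (1.4) and (2.7), every admissible pair satisfies

$$\frac{J-\alpha}\beta=\frac{\|u\|^2+\gamma\|z\|^2}{2\beta}+\frac{\Pi(F)}\kappa+Q(W;V)-(W^{(1)},F). \tag{3.3}$$

Below, $R$ is a sufficiently high even power of $M$. Recall that $\kappa\le CR^{-6}$.

*Case* (A). Take $\mathcal O=B_R$, $K=R^{5/2}$ and any $\ell\le R^{-2}$. The first term on the right of (3.3) is $\|V\|^2/(2K)$. By (2.16),

$$\frac{J-\alpha}\beta\ge H(s)-\frac\eta2-\frac{CA}{R^2}+\Big(\frac1{2R^{5/2}}-\frac{CA}{R^3}\Big)\|V\|^2+\Big(\frac1\kappa-\frac{CA}{R^5}\Big)\Pi(F)\ge H(s)-\eta .$$

For the upper bound, fix $s$. We use the control outside $B_R$ to damp the flow. Let $V\in W^{1,2}_0(\Omega_\ell)$ be a solenoidal weak solution of

$$-\Delta V+\kappa(V\cdot\nabla)V+\nabla P=F:=1_{B_R}F^s-1_{\Omega_\ell\setminus B_R}\frac V{\max(1,|V|)}.$$

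It exists by the Galerkin method, since the last term is bounded, continuous and dissipative. The corresponding pair is admissible, with $s(z)=s$ and $\Pi(F)=0$. By Remark 2 and the energy identity,

$$\|\nabla V\|^2+\int_{\Omega_\ell\setminus B_R}\min(|V|^2,|V|)\,{\rm d}x\le C .$$

In particular $\|V\|_{L^6}\le C$. Outside $B_R$ we use $|V|^2\le\min(|V|^2,|V|)+|V|^6$, and inside we use Hölder's inequality. This gives $\|V\|^2\le CR^2$. So (3.3) and (2.16) yield

$$(J-\alpha)/\beta\le H(s)+\eta/2+CAR^{-1/2}\le H(s)+\eta .$$

This proves (1.6) for every $\ell\le R^{-2}$. Finally,

$$\|u_{\rm d}\|_{L^q}=\mu K\ell^{3/q-1}\|\Delta W\|_{L^q}\le M^C\ell^{3/q-1}.$$

As $q<3$, this is at most $\varepsilon$ when $1/\ell$ is a sufficiently high power of $M$.

*Case* (B). Take $\ell=R^{-2}$, $\mathcal O=\Omega_\ell$ and $K=\ell^{-8}$. By (1.1), the first term on the right of (3.3) is at most $C\ell$, and $\|V\|^2_{W^{2,2}(\Omega_\ell)}\le C\ell^{-7}\le CL^7$. The energy identity gives $\|\nabla V\|\le C+\sqrt Y$, whence $X\le CR^2(1+Y)$. Inserting (2.10), (2.14) and (2.15) into (3.3), we obtain

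$$\Big|\frac{J-\alpha}\beta-H(s)-\frac{\Pi(F)}\kappa\Big|\le\frac\eta2+\frac{CA}R\big(1+\Pi(F)\big).$$

This gives the lower bound in (1.6). The upper bound follows by taking $F=F^s$ with any of its states.

In both cases all parameters and their reciprocals are bounded by fixed powers of $M$, and they are chosen independently of $H$. This proves the remaining assertions. ∎

The same structure can be placed near an arbitrary target. We put it close to the wall, where the adjoint state is small and the far field of a Stokeslet is weakened.

**Proposition 2.** *Let $\gamma=0$, let (1.2) hold, and let $1\le q<3$. For every Ising energy $H$ and every $\eta\in(0,1)$, the targets in $L^4(\Omega;\mathbb R^3)$ that realize $H$ with accuracy $\eta$ are dense in $L^q(\Omega;\mathbb R^3)$.*

*Proof.* It suffices to approximate a given $u_{\rm d}^0\in L^\infty$. We choose, in this order, a small $t\in(0,1)$, a large $R$ and a small $\ell\le R^{-2}$. In this proof, constants may depend on $u^0_{\rm d},N,\eta,t$, but not on $R$ or $\ell$. Let $K=R^{5/2}$ and $\mathcal O=B_R$. Take $x_0\in\Omega$ at distance $2R\ell$ from $\partial\Omega$, and put $B:=x_0+\ell B_R$.

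*Step 1: the reference pair.* Let $\bar z$ minimize the cost $J_0$ with target $u_{\rm d}^0$ among the controls vanishing on $B$. Put $\bar u:=u(\bar z)$ and

$$u_{\rm d}^1:=(1-t)u_{\rm d}^0+t\bar u.$$

By (1.1), $u^1_{\rm d}\to u^0_{\rm d}$ in $L^\infty$ as $t\to0$, uniformly in $R$ and $\ell$. Let $J_1$ be the cost with target $u^1_{\rm d}$. If $z'$ vanishes on $B$ and $v':=u(z')-\bar u$, then

$$J_1(z')-J_1(\bar z)=(1-t)\big(J_0(z')-J_0(\bar z)\big)+\tfrac t2\|v'\|^2\ge\tfrac t2\|v'\|^2.$$

Let $\bar w$ be the adjoint state, $L^*_{\bar u}\bar w+\nabla\pi=u_{\rm d}^1-\bar u$. By (1.1), (1.2) and Stokes regularity, it is bounded in $W^{2,4}$, hence in $C^1$. Lemma 1 gives

$$\tfrac12\|v'\|^2-(\bar w,z'-\bar z)+Q(\bar w;v')\ge\tfrac t2\|v'\|^2. \tag{3.4}$$

*Step 2: the effect of the force in $B$.* For an arbitrary control $z$, put

$$z':=1_{\Omega\setminus B}z,\qquad v'':=u(z)-u(z'),\qquad v:=u(z)-\bar u=v'+v''.$$

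Then $v''$ solves

$$-\mu\Delta v''+(u(z')\cdot\nabla)v''+(v''\cdot\nabla)u(z)+\nabla p=1_Bz .$$

This linear problem is uniformly coercive by (1.2). Let $\varphi$ solve its adjoint with right-hand side $v''$. Then $\|\varphi\|_{W^{2,2}}\le C\|v''\|$ and $\|v''\|^2=(1_Bz,\varphi)$.

Take a cut-off $\xi$ equal to $1$ on $B$, supported in the concentric ball of double radius, with $|\nabla\xi|\le C/(R\ell)$. On its support, $\operatorname{dist}(\cdot,\partial\Omega)\le4R\ell$. The inequalities of Hölder, Hardy and Sobolev give

$$\|\nabla(\xi\varphi)\|\le CR\ell\Big(\|\nabla\varphi\|_{L^6}+\Big\|\frac{\varphi}{\operatorname{dist}(\cdot,\partial\Omega)}\Big\|_{L^6}\Big)\le CR\ell\|v''\|.$$

Hence $\|v''\|\le CR\ell\|1_Bz\|_{-1}$. In the rescaled variables,

$$\|V''\|^2\le CR^2(1+Y). \tag{3.5}$$

Put $\mathcal D:=\frac12\|v\|^2-(\bar w,z'-\bar z)+Q(\bar w;v)$. By (3.4), the boundedness of $Q(\bar w;\cdot)$ on $L^2$, and Young's inequality,

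$$\mathcal D\ge\tfrac t4\|v\|^2-C\|v''\|^2. \tag{3.6}$$

*Step 3: the target.* The field $\bar W(x):=\bar w(x_0+\ell x)/\ell$ satisfies $|\bar W|\le CR$ on $B_R$, because $\bar w$ vanishes on the wall. It also satisfies $\|\bar W\|_{W^{2,4}(B_{2N})}\le CR$. A cut-off and Bogovskiĭ's operator on an annulus [7, Section III.3] give a solenoidal $\hat W\in W_0^{2,4}(B_{2N})$ with

$$\hat W=\bar W\ \text{ on }B_{3N/2}\supset\bigcup_aD_a,\qquad\|\hat W\|_{W^{2,4}}+\|\hat W\|_{C^1}\le CR.$$

Define

$$\tilde w(x_0+\ell x):=\ell\,(KW-\hat W)(x),\qquad u_{\rm d}:=u_{\rm d}^1+L^*_{\bar u}\tilde w\in L^4 .$$

For fixed $R$ we have $\|L_{\bar u}^*\tilde w\|_{L^q}=O(\ell^{3/q-1})$. So $u_{\rm d}$ is as close to $u_{\rm d}^0$ as we wish.

*Step 4: the cost.* The field $Z:=W^{\rm osc}+W^{(2)}+(\bar W-\hat W)/K$ satisfies the hypotheses of Lemma 4 and Remark 2. Apply Lemma 1 with $w=\bar w+\tilde w$, and split $(w,z-\bar z)=(\bar w,z'-\bar z)+(w,1_Bz)$. With $\alpha:=J(\bar z,\bar u)-\beta\kappa^{-1}\sum_i\|Z_i\|_{L^1(B_R)}$, we get

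$$\frac{J-\alpha}\beta=\frac{\mathcal D}\beta+\frac{\Pi(F)}\kappa+Q(W;V)-(W^{(1)},F)-\frac{Q(\hat W;V)}K. \tag{3.7}$$

By (2.9), the last term has modulus at most $CR^{-3/2}(1+Y+R^{-3}\|V\|^2)$. So (2.15), (2.16), (3.5) and (3.6) give, for large $R$,

$$\frac{J-\alpha}\beta\ge H(s)-\frac\eta2-\frac C{R^{1/2}}+\Big(\frac t{4R^{5/2}}-\frac C{R^3}\Big)\|V\|^2+\Big(\frac1\kappa-\frac C{R^5}\Big)\Pi(F)\ge H(s)-\eta .$$

Conversely, given $s$, take $z=\bar z$ outside $B$ and $F=F^s$ on $B_R$. Then $\Pi(F)=0$ and $v=v''$. By (3.5), $\|V\|^2\le CR^2$, and so $|\mathcal D|\le C\|v\|^2\le C\beta R^{-1/2}$. Now (3.7) and (2.16) give $(J-\alpha)/\beta\le H(s)+\eta$. ∎

## 4. COMPLEXITY

Fix $\Omega$ and rational $\mu,b,\gamma$. An *instance* consists of an integer $n$ written in unary, a rational number $c$, and a target that is constant on the cells of the cubic mesh of size $1/n$. The target is given by listing its rational values. The *decision problem* is to tell which of the alternatives

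$$\min(\mathcal P)\le c\qquad\text{or}\qquad\min(\mathcal P)\ge c+1/n \tag{4.1}$$

holds, given that one of them does. Thus the required accuracy is only inverse-polynomial in the length of the input.

**Proposition 3.** *The decision problem is NP-hard in each of the following situations, whether or not (1.2) holds:*

1. *$\gamma=0$, $\Omega$ is any bounded $C^2$-domain, and the targets are restricted by $\|u_{\rm d}\|_{L^q}\le\varepsilon$, with any fixed $q\in[1,3)$ and $\varepsilon>0$;*
2. *$\gamma\ge0$ is arbitrary, and $\Omega$ is a ball of rational radius about the origin.*

*Proof.* It is NP-complete to decide whether a planar graph of maximum degree three has an independent set of size $k$ [8]. Such a graph can be drawn in polynomial time in a square grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths [13]. Following the idea of [2], we turn the drawing into an Ising energy.

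Orient each path, call its last grid edge a *conflict edge*, and attach the rest of the path to its initial vertex. Each vertex $j$ of the graph then lies in a tree $\mathcal T_j$ of grid edges, and these trees are disjoint. With $y_a:=(1+s_a)/2$, put

$$H(s):=-\sum_jy_j+\sum_{\text{conflict edges}}y_ay_{a'}+\frac12\sum_{\text{tree edges}}(1-s_as_{a'}).$$

This has the form (1.5).

We claim that $\min H=-\iota$, where $\iota$ is the independence number. For $s\in\{\pm1\}^\Lambda$, let $I$ be the set of $j$ with $s\equiv1$ on $\mathcal T_j$, and let $e(I)$ be the number of edges of the graph within $I$. Every other tree, together with its term $-y_j$, contributes a nonnegative amount. So $H(s)\ge-|I|+e(I)\ge-\iota$. Equality is reached by taking $s=1$ exactly on the trees of a maximum independent set.

Apply Proposition 1 with $\eta=1/10$, and in case (A) with $\varepsilon/2$ in place of $\varepsilon$. Then

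$$|\min(\mathcal P)-\alpha+\beta\iota|\le\beta/10.$$

No differential equation has to be solved to obtain the data (3.2). They are built from cut-off functions, trigonometric functions and mollifications of explicit densities on circles, with polynomially bounded parameters. We generate the cut-offs and the mollifier from one fixed elementary bump function. The boundary of $\Omega$ enters only through the cut-offs in case (B), and these are explicit for a ball. All integrands have Lipschitz constants at most $M^C$. So, for each fixed $j$, Riemann sums give $\alpha$ and the point values of $u_{\rm d}$ to accuracy $M^{-j}$ in polynomial time.

Sample $u_{\rm d}$ on the mesh of size $1/n$. By (1.1) and (3.1), this changes the target uniformly by at most $M^C/n$, and it changes the cost of every admissible pair by at most $M^C/n$. Take for $n$ a power of $M$ so high that the cost changes by at most $\beta/10$, that $1/n\le\beta/4$, and that in case (A) the sampled target has $L^q$-norm at most $\varepsilon$. Choose a rational $c$ within $\beta/10$ of $\alpha-\beta k+2\beta/5$. Then the first alternative in (4.1) holds if $\iota\ge k$, and the second holds if $\iota\le k-1$. ∎

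A sufficient optimality condition certifies a lower bound for the cost. The next statement therefore limits all such conditions at once.

**Corollary 2.** *In either situation of Proposition 3, suppose that some polynomial-time test accepts a certificate of polynomial length for every instance with $\min(\mathcal P)\ge c+1/n$, and accepts none when $\min(\mathcal P)\le c$. Then* NP $=$ coNP.

*Proof.* By the above reduction, the absence of an independent set of size $k$ would have short certificates. ∎

## 5. FAILURE OF SUFFICIENCY OF THE MAXIMUM PRINCIPLE

For even $N$, partition $\Lambda$ into $N^2/2$ pairs of neighbours and put

$$H^*(s):=\sum_{\text{pairs }\{a,a'\}}\Big(-s_as_{a'}+\frac{s_a+s_{a'}}4\Big).$$

Call $\sigma\in\{\pm1\}^\Lambda$ *paired* if it is constant on each pair. For such $\sigma$, the difference $H^*(\sigma)-\min H^*$ is the number of positive pairs.

**Lemma 5.** *Let a target realize $H^*$ with accuracy $1/20$, and let $\sigma$ be paired. Let $m_\sigma$ be the minimum of $J$ over the admissible pairs with $|s(z)-\sigma|_\infty\le1/2$. Then*

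$$|m_\sigma-\alpha-\beta H^*(\sigma)|\le\beta/20,\qquad J\ge m_\sigma+\beta/40\quad\text{whenever }|s(z)-\sigma|_\infty=1/2.$$

*In particular, $m_\sigma$ is attained at a local minimizer with $|s(z)-\sigma|_\infty<1/2$.*

*Proof.* If $|s-\sigma|_\infty\le1/2$, then $\sigma_a\,\partial H^*/\partial s_a\le-1/4$ for every $a$. Hence $H^*(s)\ge H^*(\sigma)+\frac14|s-\sigma|_\infty$, and both estimates follow from (1.6). The last assertion holds because $z\mapsto s(z)$ is weakly continuous. ∎

**Proposition 4.** *In each of the cases* (A) *and* (B):

1. *For every even $N$ there is a solenoidal target in $C_c^\infty$, with $\|u_{\rm d}\|_{C^1}\le N^C$, for which $(\mathcal P)$ has at least $2^{N^2/2}-1$ non-optimal local minimizers. Under (1.2), all of them satisfy (1.3).*
2. *For every $N\ge2$ there is a solenoidal target in $C_c^\infty$ for which $(\mathcal P)$ has at least $N+1$ optimal controls.*

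*Proof.* Point 1 follows from Proposition 1 and Lemma 5, since only $\sigma\equiv-1$ can give the global minimum.

For point 2, index the sites by $(j,k)$ and put

$$H^0(s):=-s_{1,1}+s_{N,1}-\sum_{j<N}s_{j,1}s_{j+1,1}-\sum_j\sum_{k<N}s_{j,k}s_{j,k+1}.$$

Its minimizing vertices are $\sigma^0,\dots,\sigma^N$, where $\sigma^i_{j,k}=1$ exactly when $j\le i$. They are affinely independent, and no two are adjacent in the cube. The minimizers of a multi-affine function form a union of faces, so $H^0$ has no other minimizers.

Choose affine functions $l_i$ with $l_i(\sigma^j)=\delta_{ij}$. Choose disjoint closed neighbourhoods $\mathcal N_j$ of the $\sigma^j$ on which $|l_i-\delta_{ij}|\le1/(4N+4)$ for all $i$. For $\tau$ in the simplex $\{\tau_i\ge0,\ \sum_{i=0}^N\tau_i=1\}$, let

$$H^\tau:=H^0-\lambda\sum_i\tau_il_i .$$

Here $\lambda>0$ is small, and we put $\eta:=\lambda/(4N+4)$. Then $\min H^\tau\le\min H^0-4\eta$. If $\tau_j=0$, then $H^\tau\ge\min H^0-\eta$ on $\mathcal N_j$. For small $\lambda$, also $H^\tau\ge\min H^0$ outside $\bigcup\mathcal N_j$. So every $s$ with $H^\tau(s)\le\min H^\tau+2\eta$ lies in some $\mathcal N_j$ with $\tau_j>0$.

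Realize $H^\tau$ with accuracy $\eta$ by Proposition 1. The target depends continuously on $\tau$. Let $\mathcal C_j$ be the set of $\tau$ for which some optimal control has $s(z)\in\mathcal N_j$. These sets are closed, by compactness of the admissible pairs and lower semicontinuity of $J$. By (1.6), each $\tau$ belongs to some $\mathcal C_j$ with $\tau_j>0$. The Knaster-Kuratowski-Mazurkiewicz lemma [10] says that closed sets with this covering property have a common point. For that $\tau$ there are $N+1$ distinct optimal controls. ∎

These targets are specially designed. Our last result shows that spurious extremals nevertheless occur for most square-integrable targets, in the sense of category.

**Proposition 5.** *Let $\gamma=0$, let (1.2) hold, and let $2\le q<3$. There is a dense $G_\delta$-subset of $L^q(\Omega;\mathbb R^3)$ such that, for each target in it, $(\mathcal P)$ has local minimizers with infinitely many distinct costs. In particular, infinitely many non-optimal controls satisfy the maximum principle (1.3).*

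*Proof.* Under (1.2) and for $\gamma=0$, the cost is a continuous function on the weakly compact set of controls. Let $\mathcal G_k$ be the set of targets in $L^q$ for which there are nonempty, relatively weakly open sets of controls $\mathcal U_1,\dots,\mathcal U_k$ such that

$$\min_{\bar{\mathcal U}_j}J<\inf_{\partial\mathcal U_j}J\qquad(j=1,\dots,k),$$

with the $k$ minima pairwise distinct.

By (1.1), $J$ depends continuously on $u_{\rm d}\in L^2$, uniformly with respect to the control. So $\mathcal G_k$ is open in $L^q$.

Take an even $N$ with $N^2/2\ge k$, and paired vectors $\sigma^1,\dots,\sigma^k$ with different numbers of positive pairs. By Lemma 5, every target in $L^q$ that realizes $H^*$ with accuracy $1/20$ belongs to $\mathcal G_k$, with $\mathcal U_j:=\{z;\ |s(z)-\sigma^j|_\infty<1/2\}$. Proposition 2 then shows that $\mathcal G_k$ is dense. By Baire's theorem, $\bigcap_k\mathcal G_k$ is the required set. ∎

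**Remark 3.** The assumption $\gamma=0$ cannot be dropped from Proposition 5, nor from case (A) when $q\ge2$. Indeed, let $\gamma>0$ and let (1.2) hold. For the adjoint state $w$ of any pair $(\bar z,\bar u)$,

$$|Q(w;v)|\le\|\nabla w\|\,\|v\|_{L^4}^2\le C\|u_{\rm d}-\bar u\|\,\|z-\bar z\|^2,$$

where $C$ stays bounded as $b\to0$. If $b$ and $\|u_{\rm d}\|$ are small in terms of $\gamma$, the control cost absorbs this term in (1.4), and the problem is convex.
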